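# The Prior Number of Modes in Dirichlet Process Mixtures of Normals

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The prior that a Dirichlet process places on the number of mixture components is classical, but its prior on the number of modes has been left to simulation. We study the latter for univariate normal mixtures. With a common component variance, the random density almost surely has finitely many modes if the base measure has finite variance, and infinitely many otherwise. The remaining results concern the conjugate normal and normal/inverse-gamma base measures, with the precision $\alpha$ fixed and the scale factor $\tau$ of the component means tending to infinity. The number of modes is asymptotic to an explicit multiple of $(\alpha\tau)^{1/3}$. We find where the modes lie, and how many appear in a predictive density based on $n$ cases when $\log n$ is of order $\tau^{1/3}$. The prior probability of unimodality sharply separates global from local smoothing. With a common variance, its logarithm is asymptotic to an explicit negative multiple of $(\alpha\tau\log\tau)^{1/2}$. With inverse-gamma variances on $s>2$ degrees of freedom, the probability is $\tau^{-\alpha-(s+1)/2+o(1)}$.

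*Keywords:* Gamma process; Kac–Rice formula; Large deviations; Multimodality; Prior elicitation; Smoothing parameter

## 1. INTRODUCTION

Escobar and West (1995) use two summaries of a Dirichlet process mixture of normals to assess clustering: the number of components and the number of modes. The prior for the first was known from Antoniak (1974). Lacking a formula for the second, they simulate it, and use the resulting tables to choose a prior for the smoothing parameter $\tau$. This leaves a basic question. The population density in their model has infinitely many components. How many modes does the prior give it, and how much probability remains for a single mode?

Theory for these models has concentrated on components; see, for example, Miller and Harrison (2013) and Ascolani (2026). Bayesian inference about modes is still carried out by simulation (Basturk et al. 2026). Deterministic results say that $k$ univariate normals produce at most $k$ modes (Carreira-Perpiñán and Williams 2003), and that finite mixtures have finitely many modes in any dimension (Améndola and Rodriguez 2026; Okuno 2026). Neither statement bounds the modes of an infinite mixture. Doss and Sellke (1982) describe the tails of the Dirichlet process, but not the shape of its convolutions.

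The closest work concerns other random sums of kernels. Mammen, Marron and Fisher (1992) study the expected number of modes of a kernel estimate, and Biermé and Desolneux (2012) study local extrema of stationary shot noise. Geshkovski, Rigollet and Sun (2024) count modes on the whole line. For a normal sample and bandwidth $\beta^{-1/2}$, with $n^c\lesssim\beta\lesssim n^{2-c}$, they show that the expected count has order $(\beta\log\beta)^{1/2}$. Their argument uses a normal approximation, which is unavailable here because Dirichlet weights decay geometrically. We retain the Kac–Rice idea, but divide each mode among the components responsible for it. Together with Poisson arguments, this gives limits for the random count itself, with exact constants. Separate arguments give its lower tail. We know of no earlier results of these kinds for Dirichlet process mixtures.

Section 2 specifies the models and settles finiteness under a common variance. Section 3 gives the typical number of modes for large $\tau$, and Section 4 the probability of very few. Section 5 applies the results to the priors used by Escobar and West, and Section 6 contains further comments. Proofs are in the appendix.

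## 2. NORMAL MIXTURE MODELS AND THEIR MODES

Let $G$ be a Dirichlet process with precision $\alpha>0$ and base measure $G_0$, and let

$$f(x)=\int N(x\mid\mu,V)\,dG(\mu,V).$$

Write $h$ for the number of modes, that is, local maxima, of $f$. All probabilities below are prior probabilities. The first issue is whether $h$ is finite.

**Theorem 1.** *Suppose that all components have the same variance, and that $G_0$ is an arbitrary distribution for the means. Then $h<\infty$ almost surely if $\int\mu^2\,dG_0<\infty$, and $h=\infty$ almost surely otherwise.*

Thus a Cauchy base measure, which might be chosen to express vagueness, gives probability zero to every finite number of modes.

From now on $(\mu\mid V)\sim N(m,\tau V)$ under $G_0$, and we consider the two specifications of Escobar and West.

- In the *global model*, $V$ is the same for all components.
- In the *local model*, $V^{-1}$ is gamma with shape $s/2>0$ and rate $S/2$.

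Changes of location and scale do not affect $h$. We therefore take $m=0$, with $V=1$ in the global model and $S=1$ in the local model. Writing $\sigma=V^{1/2}$, we have $\mu=\tau^{1/2}\sigma Z$, where $Z$ is standard normal and independent of $\sigma$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put

$$g(\xi)=E\{\sigma^{-1}\phi(\xi/\sigma)\},\qquad q(\xi)=E\{\phi(\xi/\sigma)\}.$$

Here $g$ is the density of $\sigma Z$. In the global model $g=q=\phi$. In the local model

$$g(\xi)=\frac{(1+\xi^2)^{-(s+1)/2}}{\mathrm{Beta}(s/2,1/2)},\qquad q(\xi)=\frac{(1+\xi^2)^{-s/2}}{(2\pi)^{1/2}}.\tag{1}$$

A sample of size $n$ from $G$ has $k$ distinct values $(\mu_j,V_j)$, with multiplicities $n_j$. Given this sample, the predictive density of a new observation is proportional to

$$b(x)+\sum_j n_jN(x\mid\mu_j,V_j),\qquad b(x)=\frac{\alpha}{(1+\tau)^{1/2}}\,g\!\left(\frac{x}{(1+\tau)^{1/2}}\right).\tag{2}$$

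Let $h_n$ be the number of modes of (2). This is the quantity that Escobar and West tabulate. In all limits below, $\alpha$ and $s$ are fixed.

## 3. THE TYPICAL NUMBER OF MODES

For an interval $B$, possibly unbounded, let $h(B)$ count the modes $x$ of $f$ with $x/\tau^{1/2}\in B$. Put $\kappa=4\sqrt2/3$.

**Theorem 2.** *In both models, as $\tau\to\infty$,*

$$\frac{h(B)}{(\alpha\tau)^{1/3}}\longrightarrow\int_B\lambda(\xi)\,d\xi\quad\text{in }L^1,\qquad \lambda=\Gamma(5/3)\,g\,(\kappa q)^{-2/3}.$$

*In particular $h/(\alpha\tau)^{1/3}\to H$ in $L^1$, where*

$$H=\Gamma(5/3)\left(\frac{9\pi}{16}\right)^{1/3}\times\begin{cases}\sqrt3&\text{in the global model},\\[2pt] \dfrac{\mathrm{Beta}(s/6,1/2)}{\mathrm{Beta}(s/2,1/2)}&\text{in the local model}.\end{cases}$$

To first order, $\alpha$ and $\tau$ act on modality only through their product. The modes are also more dispersed than the component means. In the global model they follow a normal law with three times the variance of $G_0$. In the local model the means follow a Student law on $s$ degrees of freedom, and the modes follow one on $s/3$.

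The exponent has an informal explanation. About $\alpha t$ components have weight above $e^{-t}$, and they are spaced about $\tau^{1/2}/(\alpha t)$ apart. A component of weight $e^{-t}$ rises above the tails of its neighbours only if $t$ is at most of the order of this spacing squared. That holds until $\alpha t$ is of order $(\alpha\tau)^{1/3}$.

A sample of size $n$ discovers the components with $t$ up to about $\log n$. The next result describes the passage from counting components to counting population modes.

**Theorem 3.** *In both models, let $n,\tau\to\infty$ with $\alpha\log n/(\alpha\tau)^{1/3}\to a\in(0,\infty)$. Then, in probability,*

$$\frac{k}{(\alpha\tau)^{1/3}}\to a,\qquad \frac{h_n}{(\alpha\tau)^{1/3}}\to\Psi(a)=\int_{-\infty}^\infty\int_0^a g(\xi)\exp\{-\kappa q(\xi)v^{3/2}\}\,dv\,d\xi.$$

As $a\to0$, $\Psi(a)/a\to1$, so nearly every component supplies a mode. As $a\to\infty$, $\Psi(a)\to H$, so further components cease to add modes at this order.

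## 4. THE PRIOR PROBABILITY OF UNIMODALITY

A Bayes factor for unimodality requires the prior probability $P(h=1)$. For large $\tau$ this is too small to estimate by direct simulation. We treat the more general event $h\le J$. Define

$$I_J=\inf_{0=p_0\le p_1\le\dots\le p_J=1}\ \int_{-\infty}^\infty\min_i|\Phi(z)-p_i|^{1/2}\,dz.$$

In particular, $I_1=2\int_0^\infty\Phi(-z)^{1/2}dz\approx1.84$.

**Theorem 4.** *In the global model, for each fixed $J\ge1$,*

$$\lim_{\tau\to\infty}\frac{\log P(h\le J)}{(\alpha\tau\log\tau)^{1/2}}=-I_J.$$

The obvious way to obtain one mode is for one component to hide all the others, which has log probability of order $-\tau$. The construction that attains the rate in Theorem 4 is much more probable. It uses chains of components spaced at distances of order $(\log\tau)^{1/2}$, each just light enough to form a shoulder on its predecessor.

The local model can do without chains, because a single very wide component can hide the narrow ones.

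**Theorem 5.** *In the local model with $s>2$, for each fixed $J\ge1$,*

$$\lim_{\tau\to\infty}\frac{\log P(h\le J)}{\log\tau}=-\left(\alpha+\frac{s+1}{2}\right).$$

The term $(s+1)/2$ is the cost of producing a wide, centrally placed component. The term $\alpha$ is the cost of keeping the other weights below about $1/\tau$.

## 5. ILLUSTRATION

Table 1 shows that the typical number of modes is insensitive to the prior for the variances.

**Table 1. The constant $H$ of Theorem 2**

| $s$ | 1 | 2 | 4 | 6 | 12 | global |
|---|---|---|---|---|---|---|
| $H$ | 2.53 | 2.30 | 2.12 | 2.05 | 1.97 | 1.89 |

In their first analysis of the galaxy velocities, Escobar and West take $\alpha=1$. They calibrate $\tau$ in the global model and then fit the local model with $s=4$. Theorem 2 supports this substitution for typical values of $h$, since the two constants differ by only 12%. The substitution fails for the probability of unimodality when $\tau$ is large. That probability is $\exp\{-(I_1+o(1))(\tau\log\tau)^{1/2}\}$ in the first model and $\tau^{-7/2+o(1)}$ in the second.

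Their Table 3 has $n=82$ and $25\le\tau\le300$, so the ratio defining $a$ runs from about 1.5 to 0.7. This is the transitional range of Theorem 3, although we do not claim numerical accuracy at such small counts. Their hyperprior makes $\tau^{-1}$ gamma with shape $1/2$, so that $E(\tau^{2/3})=\infty$. By Theorem 2 and Jensen's inequality, it implies $E(h^2)=\infty$.

## 6. FURTHER COMMENTS

For large $\tau$, an opinion that the population has about $h_0$ modes corresponds to $\alpha\tau\approx(h_0/H)^3$. An opinion that unimodality is plausible has to be built in separately, and for that purpose the choice between global and local smoothing matters a great deal.

The results concern the prior in one dimension. We have not determined the fluctuations of $h$. For $s\le2$, our argument gives only the upper bound in Theorem 5.

## APPENDIX: PROOFS

Put $L=\tau^{1/2}$, $\ell=\log L$, $N=(\alpha\tau)^{1/3}$ and $\rho=N/\alpha$, so that $\alpha\rho^{3/2}=L$. Positive constants $c,C$ may change from line to line. They may depend on parameters held fixed, but not on $\tau$, which is taken to be large.

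We use the series for the gamma process due to Bondesson (1982). Let $t_1<t_2<\dots$ be a Poisson process of rate $\alpha$ on $(0,\infty)$. Give its points independent marks $(X_j,\sigma_j,Z_j)$ with independent coordinates, $X_j$ being standard exponential. Call the marked points *atoms*, and set

$$w_j=X_je^{-t_j},\quad \xi_j=\sigma_jZ_j,\quad\mu_j=L\xi_j,\quad u_j(x)=\frac{x-\mu_j}{\sigma_j},\quad\phi_j=\frac{\phi(u_j)}{\sigma_j}.$$

The $w_j$ have intensity $\alpha w^{-1}e^{-w}dw$. Hence $W=\sum w_j$ is gamma with shape $\alpha$, and $f=F/W$ with $F=\sum w_j\phi_j$. We repeatedly use

$$\phi_j'=-\sigma_j^{-2}u_j\phi(u_j),\qquad \phi_j''=\sigma_j^{-3}(u_j^2-1)\phi(u_j).$$

Almost surely $t_j\sim j/\alpha$, while $X_j$ and $\sigma_j^{-2}$ are $o(j)$. So $F$ is entire, vanishes at $\pm\infty$, and has isolated critical points.

We need two Poisson facts. The first is the Mecke formula (Last and Penrose 2017, Ch. 4). If $\nu$ is the intensity and $\psi\ge0$, then

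$$E\sum_j\psi(\text{atom }j,\text{ other atoms})=\int E\psi(y,\text{ all atoms})\,\nu(dy).$$

The same holds for ordered pairs of distinct atoms, with $\nu\otimes\nu$. The second fact follows by translating $t$.

**(V)** If $T\ge0$ is a function of $(\sigma,Z)$, the number of atoms with $t_j<T_j$ is Poisson with mean $\alpha E(T)$. Independently of those atoms, $\sum_{t_j\ge T_j}w_je^{T_j}$ is gamma with shape $\alpha$.

**Proof of Theorem 1.** Here $\sigma_j=1$ and the $\mu_j$ are drawn from $G_0$. If the second moment is finite then $\mu_j^2=o(j)$, so $\sum_jw_j/\phi(|\mu_j-\mu_1|+1)<\infty$. For $|x-\mu_1|\ge2$,

$$F''(x)\ge 3w_1\phi(x-\mu_1)-\sum_{|\mu_j-x|<1}w_j\ge\phi(x-\mu_1)\Big\{3w_1-\sum_{|\mu_j|>|x|-1}\frac{w_j}{\phi(|\mu_j-\mu_1|+1)}\Big\}.$$

This is positive for large $|x|$. The modes therefore lie in a bounded set, and are finite in number.

For the converse, we may assume that the positive part of $\mu$ has infinite second moment. Write $\mu_j=Q(U_j)$, with $U_j$ uniform and $Q$ nonincreasing. Put $y_i=Q(2^{-i})$ and $D_i=y_{i+1}-y_i$. Then $\sum2^{-i}y_i^2=\infty$. The sequence $2^{-i/2}(y_i-y_1)$ is the convolution of $2^{-i/2}D_i$ with a summable sequence, so $\sum2^{-i}D_i^2=\infty$.

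Let $r_i=\min(2^i,D_i^2/16)$. There is a set of indices, all of one parity and all with $D_i\ge i$, over which $\sum2^{-i}r_i=\infty$. For these indices let $A_i$ be the event that

- some atom has $U_j\in(2^{-i-2},2^{-i-1}]$, $t_j\le r_i$ and $X_j\ge1$; and
- the atoms with $U_j\in(2^{-i-1},2^{-i}]$ have total weight at most $e^{-r_i}/2$.

That total is gamma with shape $\alpha2^{-i-1}$, so the second condition has probability at least $c$. Thus $P(A_i)\ge c2^{-i}r_i$. The events are independent, so infinitely many occur.

On $A_i$, with $i$ large, the midpoint $x_i=(y_i+y_{i+1})/2$ satisfies

$$F(x_i)\le\phi(0)\{e^{-r_i}/2+We^{-D_i^2/8}\}<\phi(0)e^{-r_i}\le F(\mu_j),$$

where $\mu_j>x_i$ is the mean of the atom in the first condition. So there is a mode beyond $x_i$, and $x_i\to\infty$. $\diamondsuit$

The next lemma applies both to $F$, with $b=0$, and to (2), with $n_j$ in place of $w_j$. Define the concavities $c_0=(-b'')_+$ and $c_j=(-w_j\phi_j'')_+$. At a mode, give term $j$ the *share* $\theta_j=c_j/\sum_{i\ge0}c_i$. The denominator can vanish at a mode only if $|u_j|=1$ for every component. When there are at least two components, this has probability zero. Let $F_{-j}$ be the mixture with term $j$ removed, and put $\phi^*(z)=\sup_{|y-z|\le1/L}\phi(y)$.

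**Lemma 1.** *Conditionally on everything except $Z_j$, the expected sum of $\theta_j$ over the modes in $LB$ is at most*

$$\int_B\sigma_j^{-1}\phi^*(\xi/\sigma_j)\,1\{|F_{-j}'(L\xi)|<w_j\sigma_j^{-2}\}\,d\xi.$$

*Proof.* The share vanishes unless $|u_j|<1$, and there $u\phi(u)$ has positive derivative. So the pairs $(x,\mu_j)$ with $F'(x)=0$ and $|u_j|<1$ form the graph of a smooth function $\mu_j=M(x)$. Its domain is the open set where $|F'_{-j}|<w_j\sigma_j^{-2}\phi(1)$.

Implicit differentiation gives $M'=-F''/c_j$. At a mode $0\le-F''\le\sum_ic_i$, and hence $\theta_j|M'|\le1$. Now integrate over $\mu_j$, using the change of variables formula

$$\int\sum_{x:M(x)=\mu}\chi(x)\,d\mu=\int\chi(x)|M'(x)|\,dx.$$

Since $|M(x)-x|<\sigma_j$, the density of $\mu_j$ at $M(L\xi)$ is at most $(L\sigma_j)^{-1}\phi^*(\xi/\sigma_j)$. This gives the bound. $\diamondsuit$

Put $g^*(\xi)=E\{\sigma^{-1}\phi^*(\xi/\sigma)\}$. Then $g^*\to g$ pointwise, and $g^*(\xi)\le Cg(0.9\xi)$.

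Let $\mathcal S(\xi,r)$ be the region of atoms with $t+u(L\xi)^2/2<r$, and let $\mathcal S'(\xi,r)$ be its part with $|u(L\xi)|\ge2$. The variable $u(L\xi)$ has density $L^{-1}E\phi(\xi/\sigma-u/L)$. Substituting $u=\rho^{1/2}y$ shows that both $\nu\{\mathcal S(\xi,\rho v)\}$ and $\nu\{\mathcal S'(\xi,\rho v)\}$ converge to

$$q(\xi)\int(v-y^2/2)_+\,dy=\kappa q(\xi)v^{3/2}.\tag{3}$$

**Lemma 2.** *Let $R(\xi)=\min\{t_j+u_j(L\xi)^2/2:|u_j(L\xi)|\ge2\}$. Then*

$$\rho^{-1}\int_Bg^*(\xi)\,ER(\xi)\,d\xi\to\int_B\lambda(\xi)\,d\xi.$$

*Proof.* We have $ER=\int_0^\infty e^{-\Lambda(r)}dr$, where $\Lambda(r)=\nu\{\mathcal S'(\xi,r)\}$. For $\delta\le1$,

$$P(\delta/2\le|z-Z|\le\delta)=2\phi(z)\int_{\delta/2}^\delta\cosh(zy)e^{-y^2/2}dy\ge e^{-1/2}\delta\phi(z).$$

Take $\delta=\min(r^{1/2}/L,1)$ and consider atoms with $t<r/2$. This gives

$$\Lambda(r)\ge c\,q(\xi)\,r\min(r^{1/2}/L,1)\qquad(r\ge16).$$

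With (3), it follows that $ER/\rho\to\Gamma(5/3)(\kappa q)^{-2/3}$ pointwise. It also follows that $ER\le C\rho q^{-2/3}$ wherever $q\ge1/\tau$. Since $g(0.9\xi)q(\xi)^{-2/3}$ is integrable, dominated convergence applies on that set.

It remains to show that the set where $q<1/\tau$ contributes $o(\rho)$. Let $r\ge\tau$. If $\sigma\ge2L|\xi|/r^{1/2}$ and $|Z|\le1/2$, then $|u|\le r^{1/2}$. Also $P(|u|<2\mid\sigma)=O(1/L)$. Hence

$$\Lambda(r)\ge c\,r\,P(\sigma\ge2L|\xi|/r^{1/2})\qquad(r\ge\tau).$$

In the global model this gives $ER\le C\tau(1+\xi^2)$, and the contribution is $O(\tau^{1/5})$. In the local model $P(\sigma\ge y)\ge c\min(1,y^{-s})$, so $ER\le C\tau+C(L|\xi|)^{2s/(s+2)}$. Integrating against $|\xi|^{-s-1}$ over $|\xi|\ge c\tau^{1/s}$ gives $O(1)$. $\diamondsuit$

**Proof of Theorem 2.** *Upper bound in mean.* Sum Lemma 1 over $j$, apply the Mecke formula, and integrate over $t$. With $(X,\sigma)$ independent of $F$,

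$$Eh(B)\le\alpha\int_BE\Big\{\sigma^{-1}\phi^*(\xi/\sigma)\log_+\frac{X\sigma^{-2}}{|F'(L\xi)|}\Big\}d\xi\le C+\alpha\int_Bg^*(\xi)\,E\log_+\frac1{|F'(L\xi)|}\,d\xi.$$

Let atom $i$ attain $R(\xi)$; this choice does not depend on the $X$'s. The coefficient of $X_i$ in $F'(L\xi)$ has modulus $\beta\ge e^{-R}\sigma_i^{-2}/2$. Given everything but $X_i$, the variable $F'(L\xi)$ has density at most $1/\beta$. So $E\log_+(\beta/|F'|)\le2$.

Moreover, for any $\varepsilon>0$,

$$2\log_+\sigma_i\le\varepsilon R+\sum_j(2\log_+\sigma_j-\varepsilon t_j)_+,$$

and the sum has finite mean not depending on $\tau$ or $\xi$. Therefore $E\log_+(1/|F'|)\le(1+\varepsilon)ER+C$. Lemma 2 now gives $\limsup Eh(B)/N\le\int_B\lambda$.

*Lower bound in probability.* We count atoms that no other atom covers. This is the classical calculation for growth models (Johnson and Mehl 1939), applied to the parabolas of a Laguerre tessellation (Lautensack and Zuyev 2008).

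Fix $A,\eta>0$, $K>1$ and a closed interval $B'$ in the interior of $B$. Call atom $j$ *clear* if $t_j\le A\rho$, $\xi_j\in B'$, $\sigma_j,X_j\in[1/K,K]$, and no other atom lies in $\mathcal S(\xi_j,t_j+\eta\rho)$. By the Mecke formula and (3), the expected number of clear atoms, divided by $N$, tends to

$$\int_0^AE\big[1\{\sigma Z\in B';\ \sigma,X\in[1/K,K]\}\exp\{-\kappa q(\sigma Z)(v+\eta)^{3/2}\}\big]\,dv.\tag{4}$$

An atom lying in two such regions, with distinct fixed centres, must have $\sigma\ge cL/\rho^{1/2}$. The intersection therefore has intensity at most $CP(\sigma\ge cL/\rho^{1/2})\to0$. The Mecke formula for pairs and bounded convergence show that the count has variance $o(N^2)$. So (4) is also its normalised limit in probability.

Let $j$ be clear and $|x-\mu_j|\le\sigma_j$. Take $\varepsilon=\eta/\{2(A+\eta)\}$. Since $u_i(x)^2\ge(1-\varepsilon)u_i(\mu_j)^2-K^2/(\varepsilon\sigma_i^2)$,

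$$\sum_{i\ne j}(1+X_i)e^{-t_i}\phi_i(x)\le Ye^{-(1-\varepsilon)(t_j+\eta\rho)}\le Ye^{-t_j-\eta\rho/2},\tag{5}$$

where

$$Y=\sum_i(1+X_i)\sigma_i^{-1}\exp\{-\varepsilon t_i+K^2/(2\varepsilon\sigma_i^2)\}$$

is almost surely finite and does not depend on $\tau$.

With probability tending to one, then, every clear atom has $F_{-j}<0.1w_j/\sigma_j$ on $[\mu_j-\sigma_j,\mu_j+\sigma_j]$. Since $\phi(0)-\phi(1)>0.1$, each such interval contains a mode. Since $\phi(1)>0.1$, term $j$ exceeds $F/2$ on its interval, so the intervals are disjoint.

Let $\eta\downarrow0$ and $A,K\uparrow\infty$, and let $B'$ exhaust the interior of $B$. We obtain $h(B)/N\ge\int_B\lambda-o_P(1)$. Together with the upper bound in mean, this proves convergence in $L^1$. The values of $H$ follow from (1) and from $\int\phi^{1/3}=\sqrt3(2\pi)^{1/3}$. $\diamondsuit$

**Proof of Theorem 3.** Now let $F$ denote (2), and note that $\log n\sim a\rho$. Given the atoms, $n_j$ is binomial with parameters $n$ and $w_j/W$. Call $j$ *occupied* if $n_j\ge1$. For small $\eta>0$, let $\mathcal E_\eta$ be the event that

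- all atoms with $t_j\le(a-\eta)\rho$ are occupied, and none with $t_j>(a+\eta)\rho$ is;
- $2\le k\le C\rho$; and
- every occupied atom has $|\log(n_j/n)+t_j|\le\eta\rho$ and $|\log\sigma_j|\le\eta\rho/8$.

This event is independent of the $Z$'s, and $P(\mathcal E_\eta)\to1$ for suitable $C$. To see this, note that with probability tending to one there are $O(\rho)$ atoms with $t_j\le(a+\eta)\rho$, all having $|\log(X_j/W)|$ and $|\log\sigma_j|$ at most $\eta\rho/8$, while the rest have total weight $o(1/n)$. Markov's inequality gives the upper bounds on the $n_j$. Chebyshev's inequality gives $n_j\ge nw_j/(2W)$ for all $t_j\le(a-\eta/2)\rho$. For the other occupied atoms, $n_j\ge1$ suffices. In particular $k/N\to a$.

*Lower bound.* Use the clear atoms with $A=a-\eta$. On $\mathcal E_{\eta/8}$, inequality (5) and $\sup b=O(1/L)$ give $F_{-j}\le n_j\{Ye^{-\eta\rho/4}+O(1/L)\}$ on their intervals. As before, $h_n/N\ge\Psi(a)-o_P(1)$.

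*The shares of the normal components.* Apply Lemma 1 on $\mathcal E_\eta$ to an occupied atom $j$. Suppose that another atom $i$ lies in $\mathcal S'(\xi,t_j-3\eta\rho)$. Then $i$ is occupied, $|u_i|\ge2$, and $n_ie^{-u_i^2/2}\ge n_je^{\eta\rho}$.

These inequalities define two intervals of values of $u_i$. On each, $n_i\phi_i'(L\xi)$ is monotone in $u_i$, with derivative at least $n_je^{\eta\rho}\sigma_i^{-2}$ in modulus. The indicator in Lemma 1 therefore confines $u_i$ to a set of length at most $4e^{-\eta\rho/2}$. The conditional density of $u_i$ is at most one, so all such pairs contribute $O(\rho^2e^{-\eta\rho/2})$ in expectation.

By the Mecke formula, the cases with no such $i$ contribute at most

$$N\int_0^{a+\eta}\!\!\int g^*(\xi)\exp[-\nu\{\mathcal S'(\xi,\rho(v-3\eta))\}]\,d\xi\,dv.$$

Let $\Theta$ be the sum of $1-\theta_0$ over all modes. By (3), we have shown that

$$\limsup E(1_{\mathcal E_\eta}\Theta)/N\le\Psi(a)+3\eta.\tag{6}$$

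*The share of $b$.* Call a mode *flat* if $\theta_0>\eta$. We show that there are $o_P(N)$ flat modes. At a flat mode $b''<0$, so $|x|\le2L$. Since $c_0=O(L^{-3})$ and $F''\le0$, we also have

$$\sum_jn_j|\phi_j''(x)|\le c_0+2c_0/\eta=O(L^{-3}).\tag{7}$$

Consider atoms with $t_j\le(a+1)\rho$, $\sigma_j>L^{2/3}$ and $u_j^2\le2(a+2)\rho$ somewhere on $|x|\le2L$. They have $Z_j=O(L^{-2/3})$, so their expected number is $O\{P(\sigma>L^{2/3})\}=o(1)$. We may thus assume that the occupied atoms with $\sigma_j>L^{2/3}$ have $|u_j|\ge3$ and total slope at most $e^{-\rho}$ on this interval.

Among the other occupied atoms, those with $|u_j|\ge3$ satisfy $|\phi_j'|\le L^{2/3}|\phi_j''|$. By (7), their total slope at a flat mode is $O(L^{-7/3})$. Those with $|u_j|<3$ must have $|u_j|=1+O(1/L)$, again by (7).

If two atoms with $\sigma_i\ge\sigma_j$ satisfy this last condition at the same point, then $Z_i$ lies in a set of length $O(L^{-2})$ determined by $\sigma_i,\sigma_j,Z_j$. There are $O(L^{4/3})$ pairs, so with probability tending to one this never happens. A single such atom would have slope at least $cL^{-4/3}$, which neither the other atoms nor $b'=O(L^{-2})$ could cancel.

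Hence at a flat mode all occupied atoms have $|u_j|\ge3$, and $b'(x)=O(L^{-7/3})$. Since $|b'(x)|\ge c|x|L^{-3}$ on $|x|\le2L$, this forces $|x|\le CL^{2/3}$.

The interval $\{|u_j|<3\}$ meets that range only if $|Z_j|\le CL^{-1/3}/\sigma_j+3/L$. This holds for $o_P(N)$ occupied atoms. Removing their intervals from the range leaves $o_P(N)$ intervals. On each, $b$ and all occupied $\phi_j$ have positive fourth derivative, so $F'$ has at most three zeros. This proves the claim.

Consequently $(1-\eta)h_n\le\Theta+o_P(N)$. By the lower bound and (6), the positive part of $1_{\mathcal E_\eta}\Theta/N-(1-\eta)\Psi(a)$ has mean at most $\{3+\Psi(a)\}\eta+o(1)$. Apply Markov's inequality and let $\eta\downarrow0$. $\diamondsuit$

**Proof of Theorem 4.** *Lower bound.* Fix $p_0,\dots,p_J$, which we may take to be distinct, and fix $K>1$. Put

$$\Delta(z)=\min_i|\Phi(z)-p_i|,\qquad d(z)=\min\big[\{2/(\alpha\Delta(z))\}^{1/2},\,K+z^2\big].$$

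The function $d$ is positive and continuous, and equals $K+z^2$ for large $|z|$.

The points $L\Phi^{-1}(p_i)$ cut the line into $J$ intervals. Call the $G_0$-median of each a *root*; it divides its interval into two *arms*. Along each arm place nodes $y_0,y_1,\dots$, starting at the root, with gaps $D_r=|y_r-y_{r-1}|=\ell^{1/2}d(y_{r-1}/L)$. Continue while the nodes stay inside the arm and inside $|y|\le3L\ell^{1/2}$. Set $T_r=\sum_{i=1}^r(D_i+8)^2/2$. For a point $x$ of the arm whose last preceding node is $y_r$, set

$$T(x)=T_r+(|x-y_r|+8)^2/2.$$

Give each node one *box* of atoms, with $t\in[T_r,T_r+1]$, $X\in[1,2]$, and mean in a unit interval ending at $y_r$. For $r\ge1$ take this interval on the side of the root, so that the boxes are disjoint. Consider the event that

- each box contains exactly one atom;
- no other atom has $t_j<T(\mu_j)$; and
- the atoms outside the boxes satisfy $\sum w_je^{T(\mu_j)}\le\delta$, for a small constant $\delta$.

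Within distance 6 of a root, the root atom has weight at least $1/e$, and all other atoms contribute at most $\delta+o(1)$ to $|F'|$ and $|F''|$. For small $\delta$, then, $F''<0$ within $1/2$ of the root atom's mean, and $F'\ne0$ on the rest of this neighbourhood. Each root accounts for at most one mode.

At any other $x$ we show that $F''(x)>0$. Only atoms with $|x-\mu_j|<1$ are concave there, each with concavity at most $\phi(0)w_j$. We charge each of them to a box atom $p$ with $|x-\mu_p|\ge2$.

- Charge a box atom to its predecessor. Here $|x-\mu_p|\le D_r+3$, so the charge is at most $2e\,w_p\phi(D_r+8)\le w_p\phi(x-\mu_p)$.
- Charge any other atom to the last node $y_r$ in its arm that precedes it by at least 4. Then $T(\mu_j)\ge T_r+(|\mu_j-y_r|+4)^2/2$, so the charge is at most $e\,w_je^{T(\mu_j)}w_p\phi(x-\mu_p)$.

The total charge to $p$ is at most $(1+e\delta)w_p\phi(x-\mu_p)$, whereas $w_p\phi_p''(x)\ge3w_p\phi(x-\mu_p)$. So $F''(x)>0$, and $h\le J$ on the event.

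The boxes have total intensity at most $\alpha$. By (V), the event has probability at least $c\exp\{-\alpha ET(\mu)\}\prod\nu(\text{box})$. The box at $y$ has intensity at least $c\phi(y/L)/L$. Riemann sums show that there are $(1+o(1))L\ell^{-1/2}\int dz/d(z)$ nodes, and that $\sum(y/L)^2=O(L)$ over the nodes.

The part of an arm beyond a node $y$ has $G_0$-mass $\Delta(y/L)$. Therefore

$$ET(\mu)=\sum_{\text{gaps}}\tfrac12(D_r+8)^2\Delta(y_r/L)+O(\ell^3)=(1+o(1))L\ell^{1/2}\int\tfrac12d(z)\Delta(z)\,dz.$$

It follows that

$$\limsup\frac{-\log P(h\le J)}{L\ell^{1/2}}\le\int\Big\{\frac1{d(z)}+\frac{\alpha d(z)\Delta(z)}2\Big\}dz\le\int\{2\alpha\Delta(z)\}^{1/2}dz+\frac{\pi}{K^{1/2}}.$$

Let $K\to\infty$ and minimise over the $p_i$. Since $2\ell=\log\tau$, this is the required lower bound.

*Upper bound.* We may assume $W\le L^2$, as the complement has probability at most $2^\alpha e^{-L^2/2}$. Fix $K>1$ and $\varepsilon\in(0,1)$. Divide the line into unit cells. Their weights $\gamma_i$ are independent gamma variables with shapes $\alpha_i=\alpha G_0(\text{cell }i)$. Inside $[-KL,KL]$ we have $c/L\le\alpha_i\le C/L$.

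Consider a run of consecutive cells in this window on which $F'\le0$. Translate coordinates so that they are $[i,i+1)$, $i=1,\dots,r$. Put

$$\bar\gamma_i=\gamma_i/L^2,\qquad Y_i=2i-\log\bar\gamma_i,\qquad\beta_i=\alpha_i+\dots+\alpha_r,$$

so that $Y_i\ge0$ on the run. Let $k_1<\dots<k_M=r$ be the indices at which $Y_i$ is smaller than all later values in the run. Set $k_0=0$, $D_m=k_m-k_{m-1}$ and $Q_m=\sum_{l\le m}(D_l-3)_+^2/2$. Note that $Y_i\ge Y_{k_m}$ for $k_{m-1}<i\le k_m$. We claim that

$$Y_{k_m}\ge Q_m\qquad(m=1,\dots,M).\tag{8}$$

Use induction on $m$. The step is immediate if $D_m\le3$. Otherwise write $k=k_{m-1}$ and $k'=k_m$, and examine $F'(k'-1)/L^2$.

Cell $k'$ contributes at least $2\phi(2)\bar\gamma_{k'}>\bar\gamma_{k'}/10$. Negative contributions come only from cells $i\le k'-2$. Those with $i>k$ have $\bar\gamma_i\le\bar\gamma_{k'}e^{-2(k'-i)}$, and together subtract less than $\bar\gamma_{k'}/20$.

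For $i\le k$ we have $\bar\gamma_i\le\exp\{2k-Q_{m-1}+(k-i)^2/2\}$. For $i\ge1$ this follows from the induction hypothesis, because $Q_{m-1}-Q_l\le(k-k_l)^2/2$. For $i\le0$ it follows from $\bar\gamma_i\le1$ and $Q_{m-1}\le k^2/2$. Since $u\phi(u)\le e^{-(u-1)^2/2}$ and $F'(k'-1)\le0$,

$$\frac{\bar\gamma_{k'}}{20}\le\sum_{j\ge0}\exp\Big\{2k-Q_{m-1}+\frac{j^2}2-\frac{(D_m-3+j)^2}2\Big\}\le2e^{2k-Q_m}.$$

As $e^{2D_m}>40$, this proves (8).

Next we bound the probability of (8), an event that depends only on the weights in the run. On $[0,\infty)$ the density of $Y_i$ is at most $C\alpha_ie^{-\alpha_iy}$. At the cost of a factor $e^{O(L)}$, we may therefore treat the $Y_i$ as independent exponentials with rates $\alpha_i$.

Fix $k_1,\dots,k_M$ and integrate out the other $Y_i$. The successive increments $v_m$ of $0,Y_{k_1},\dots,Y_{k_M}$ then have subdensity $\prod_m\alpha_{k_m}e^{-b_mv_m}$, where $b_m=\beta_{k_{m-1}+1}$. The $b_m$ decrease, so (8) and summation by parts give $\sum b_mv_m\ge\sum b_m(D_m-3)_+^2/2$. The probability for these indices is thus at most

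$$\exp\Big\{-(1-\varepsilon)\sum_mb_m(D_m-3)_+^2/2\Big\}\prod_m\frac{\alpha_{k_m}}{\varepsilon b_m}.$$

Now $\alpha_{k_m}/b_m\le C/(r-k_{m-1})$, and these denominators are distinct positive integers. So the product is at most $C^M/M!\le e^{CL-M\ell}$. By the arithmetic–geometric mean inequality and $b_m\le\alpha$,

$$\ell+(1-\varepsilon)b_m\frac{(D_m-3)_+^2}{2}\ge\varepsilon\ell+(1-\varepsilon)(2\ell b_m)^{1/2}(D_m-3)\ge(1-\varepsilon)(2\ell b_m)^{1/2}D_m.$$

Also $\sum_mb_m^{1/2}D_m\ge\sum_i\beta_i^{1/2}$. There are at most $2^r=e^{O(L)}$ choices of indices. Hence (8) has probability at most

$$\exp\Big\{CL-(1-\varepsilon)(2\ell)^{1/2}\sum_{i=1}^r\beta_i^{1/2}\Big\}.\tag{9}$$

The same holds, by reflection, for a run on which $F'\ge0$.

If $h\le J$, the modes and the at most $J-1$ antimodes divide the window into at most $2J$ monotone runs, omitting $O(1)$ cells. There are only polynomially many systems of runs. Within a given system the events (8) are independent, so the bounds (9) multiply.

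For a system that can arise, define $\Delta$ from the points $0$, $1$ and the values $\Phi(x/L)$ at the antimodes of a density producing it. Each run descends towards an antimode or an end of the window. So $\beta_i\ge\alpha\{\Delta(z)-\Phi(-K)-C/L\}$ whenever $Lz$ lies in cell $i$. Summing over all runs,

$$\sum\beta_i^{1/2}\ge L\alpha^{1/2}\Big\{I_J-2K\Phi(-K)^{1/2}-2\int_K^\infty\Phi(-z)^{1/2}dz-o(1)\Big\}.$$

Take a union bound over the systems, let $\tau\to\infty$, and then let $K\to\infty$ and $\varepsilon\downarrow0$. $\diamondsuit$

**Proof of Theorem 5.** *Lower bound.* Fix $\delta\in(0,1/6)$ and put

$$T_j=2\ell+\xi_j^2+3\log_+(1/\sigma_j)+\ell\,1\{|\xi_j|\le3\delta\}.$$

Since $s>2$, $E\xi_j^2$ is finite, and $ET_j=\{2+P(|\sigma Z|\le3\delta)\}\ell+O(1)$.

The box $\{t\le1,\ X\in[1,2],\ \sigma\in[L,2L],\ |\mu|\le\delta L\}$ has intensity at least $cL^{-s-1}$. Require exactly one atom in it, no other atom with $t_j<T_j$, and $\sum w_je^{T_j}\le\delta'$ over the other atoms. By (V), this has probability at least $cL^{-s-1-2\alpha-\alpha P(|\sigma Z|\le3\delta)}$.

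For $x\ge2\delta L$, the box atom has slope at most $-cL^{-2}e^{-(x/L)^2}$. Any atom with positive slope there has $\xi_j>x/L$, so its slope is at most

$$w_j\sigma_j^{-2}\le w_je^{T_j}L^{-2}e^{-(x/L)^2}.$$

Thus $F'(x)<0$ if $\delta'$ is small enough in terms of $\delta$. Likewise $F'(x)>0$ for $x\le-2\delta L$.

For $|x|\le2\delta L$, the box atom has second derivative at most $-cL^{-3}$. Another atom with $|\xi_j|\le3\delta$ contributes at most $w_j\sigma_j^{-3}\le w_je^{T_j}L^{-3}$. One with $|\xi_j|>3\delta$ contributes at most $Cw_j|x-\mu_j|^{-3}\le Cw_j(\delta L)^{-3}$. So $F''<0$ on this interval for small $\delta'$, and $h=1$. Letting $\delta\downarrow0$ gives the lower bound.

*Upper bound.* Fix a small $\varepsilon>0$ and $K>1$. Call an atom *early* if $t_j\le\ell^2$. Outside an event of probability smaller than every power of $1/L$,

- there are at most $\ell^3$ early atoms;
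- $W\le\ell^2$; and
- the remaining atoms have $\sum w_j\sigma_j^{-2}\le e^{-\ell^2/2}$.

The last statement follows from Markov's inequality.

The *range* of an atom is the interval $|x-\mu_j|\le2\ell\max(\sigma_j,1)$. Outside it, $|\phi_j'|=|u_j|^3\phi(u_j)/(x-\mu_j)^2\le e^{-\ell^2}$. Call an early atom *broad* if $\sigma_j>L^{1-\varepsilon}$ and its range meets $[-2KL,2KL]$. This requires $|Z_j|\le3KL^{\varepsilon-1}$, so

$$P(\text{some atom is broad})\le C\ell^2L^{-(1-\varepsilon)(s+1)}.\tag{10}$$

Call an early atom a *test atom* if $|\xi_j|\le K$ and $\sigma_j,X_j\in[1/K,K]$. These conditions on the marks have probability $p_K$, which tends to one as $K\to\infty$. A test atom is *crowded* if another early atom has its mean within $r=3\ell L^{1-\varepsilon}$.

Few test atoms are crowded. Reveal the early means in turn, leaving those with $\sigma_j\in[1/K,K]$ until last. Each of this last group falls within $r$ of an earlier mean with conditional probability at most $6K\ell^4L^{-\varepsilon}$; call this a collision. The chance of $M$ or more collisions is at most $(6K\ell^7L^{-\varepsilon})^M$. Fix $M$ so large that this is $o(L^{-s-1-2\alpha})$.

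Members of the last group that do not collide are more than $r$ apart, so each colliding atom crowds at most two of them. We may therefore assume that fewer than $3M$ test atoms are crowded.

For an uncrowded test atom and $|x-\mu_j|\le K$, the preceding bounds give

$$|F_{-j}'(x)|\le2e^{-\ell^2/2}+\ell^2L^{-2+2\varepsilon}\,1\{\text{some atom is broad}\}.$$

Its own slope is at least $ce^{-t_j}$ at $\mu_j-\sigma_j$, and at most $-ce^{-t_j}$ at $\mu_j+\sigma_j$. It therefore produces a mode of its own if $t_j\le(2-3\varepsilon)\ell$. If no atom is broad, it does so whenever $t_j\le\ell^2/4$.

So $h\le J$ leaves two possibilities. The first is that at most $J+3M$ test atoms have $t_j\le\ell^2/4$. This count is Poisson with mean $\alpha p_K\ell^2/4$, so the probability is smaller than every power of $1/L$.

The second is that some atom is broad and at most $J+3M$ test atoms have $t_j\le(2-3\varepsilon)\ell$. These two events concern disjoint regions of the Poisson process, and are independent. By (10), their joint probability is at most

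$$C\ell^{\,2+J+3M}L^{-(1-\varepsilon)(s+1)-\alpha p_K(2-3\varepsilon)}.$$

Take logarithms, divide by $\log\tau=2\ell$, and let $\tau\to\infty$. Then let $K\to\infty$ and $\varepsilon\downarrow0$. $\diamondsuit$

## REFERENCES

Améndola, C., and Rodriguez, J.I. (2026), "A Ridgeline Correspondence Criterion: The Number of Modes of a Gaussian Mixture Is Finite," arXiv:2608.28558.

Antoniak, C.E. (1974), "Mixtures of Dirichlet Processes With Applications to Bayesian Nonparametric Problems," *The Annals of Statistics*, 2, 1152-1174.

Ascolani, F. (2026), "Posterior Concentration and Adaptation of the Mixing Measure in Dirichlet Process Mixtures," arXiv:2606.29109.

Basturk, N., Cross, J., de Knijff, P., Hoogerheide, L., Labonne, P., and van Dijk, H.K. (2026), "BayesMultiMode: Bayesian Mode Inference in R," *Journal of Statistical Software*, 116(3).

Biermé, H., and Desolneux, A. (2012), "Crossings of Smooth Shot Noise Processes," *The Annals of Applied Probability*, 22, 2240-2281.

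Bondesson, L. (1982), "On Simulation From Infinitely Divisible Distributions," *Advances in Applied Probability*, 14, 855-869.

Carreira-Perpiñán, M.Á., and Williams, C.K.I. (2003), "On the Number of Modes of a Gaussian Mixture," in *Scale Space Methods in Computer Vision*, Berlin: Springer, pp. 625-640.

Doss, H., and Sellke, T. (1982), "The Tails of Probabilities Chosen From a Dirichlet Prior," *The Annals of Statistics*, 10, 1302-1305.

Escobar, M.D., and West, M. (1995), "Bayesian Density Estimation and Inference Using Mixtures," *Journal of the American Statistical Association*, 90, 577-588.

Geshkovski, B., Rigollet, P., and Sun, Y. (2024), "On the Number of Modes of Gaussian Kernel Density Estimators," arXiv:2412.09080.

Johnson, W.A., and Mehl, R.F. (1939), "Reaction Kinetics in Processes of Nucleation and Growth," *Transactions of the AIME*, 135, 416-458.

Last, G., and Penrose, M. (2017), *Lectures on the Poisson Process*, Cambridge: Cambridge University Press.

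Lautensack, C., and Zuyev, S. (2008), "Random Laguerre Tessellations," *Advances in Applied Probability*, 40, 630-650.

Mammen, E., Marron, J.S., and Fisher, N.I. (1992), "Some Asymptotics for Multimodality Tests Based on Kernel Density Estimates," *Probability Theory and Related Fields*, 91, 115-132.

Miller, J.W., and Harrison, M.T. (2013), "A Simple Example of Dirichlet Process Mixture Inconsistency for the Number of Components," arXiv:1301.2708.

Okuno, A. (2026), "Unconditional Finiteness of the Number of Critical Points of Gaussian Mixture Densities," arXiv:2608.30334.
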